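# Short Convergence Proofs for Training Recurrent Networks with Explicit State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed Point Propagation (FPP) trains a recurrent network by treating its states as variables to be optimized. The main theorem of Nath *et al.* (2020) asserts that, on a fixed buffer, FPP with a constant stepsize approaches stationarity at rate $O(1/N)$. That statement is false as printed, and we give counterexamples. We then prove a corrected theorem from a single two-line inequality. At the original stepsize, we improve the constants of the bound on which the original proof relies. At a smaller stepsize, we obtain convergence at rate $O(1/\sqrt N)$, which is the best possible for the admissible stepsize schedules. The proof uses no Moreau envelope and no outside convergence theorem. We also prove the paper's second theorem, on recovering RNN solutions, at full strength with one change of variables.

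## 1 Introduction

Gradients in a recurrent neural network (RNN) are expensive because each state depends on all earlier ones. FPP (Nath *et al.*, 2020) cuts this dependence by storing the states in a buffer and penalizing their disagreement with the network's dynamics, as in the Method of Auxiliary Coordinates (Carreira-Perpiñán and Wang, 2014). Two theorems support the algorithm. The main one concerns convergence to a stationary point of the penalized objective. The second relates these points to the usual RNN objective as the penalty grows.

Existing routes to such guarantees have several stages. The original convergence proof uses four lemmas to invoke a corollary of Ghadimi *et al.* (2016). That corollary first bounds a noisy stationarity measure and then converts it to the exact one. Its bound includes a variance term, which is dropped in the application to FPP. Davis and Drusvyatskiy (2018) showed that this term can be removed with small stepsizes. Their argument tracks the Moreau envelope, defined through an inner minimization of the objective, and reaches the usual stationarity measure through a separate comparison theorem. Fatkhullin and He (2024) avoid that theorem by tracking a weighted sum of the objective and its envelope. Zheng and Lamperski (2025) work with a different measure, based on the Goldstein subdifferential.

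In this paper, we track only the objective itself. At the original stepsize, it is enough to compare the sampled step with the exact one. At smaller stepsizes, we apply the same inequality to an explicit companion sequence, which moves toward the same targets as FPP but receives no sampling error. Since the printed main theorem is false, we do not prove it as stated. We prove a corrected version and show that each correction is necessary. The second theorem needs no correction.

## 2 Problem Setting and Background

Fix observations $o_1,\dots,o_n$, targets $y_1,\dots,y_n$, a state update $f_W(s,o)$ and a loss $\ell_\beta(s;y)$. The original analysis takes these functions to be smooth. We assume they are continuously differentiable, jointly in the parameters and the state. The variables are $x=(W,\beta,s_0,\dots,s_n)$. Let $\hat s_i$ be the result of running the network for $T$ steps from $s_{i-T}$. For $\lambda>0$, the FPP objective is

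$$L(x)=\frac1{n-T+1}\sum_{i=T}^nL_i(x),\qquad L_i(x)=\ell_\beta(\hat s_i;y_i)+\frac\lambda2\|s_i-\hat s_i\|^2 .$$

Let $\Gamma$ be the projection onto the closed ball $C$ of radius $r$ about the origin, and let $D>0$ be a Lipschitz constant of $\nabla L$ on $C$. Starting from $x_1\in C$, the update is

$$x_{t+1}=\Gamma(x_t-\alpha_tg_t),\tag{1}$$

where $g_t$ averages $\nabla L_i(x_t)$ over $B$ independent uniform indices. The original theorem has $B=1$. The output is $x_R$, where $R\in\{1,\dots,N\}$ is drawn independently with probabilities $P_N(t)\propto\alpha_t-D\alpha_t^2$. For a constant stepsize, $R$ is uniform.

Write $\Delta=L(x_1)-\min_CL$ and $\sigma^2=\max_{x\in C}\mathbb E_i\|\nabla L_i(x)-\nabla L(x)\|^2$. Both are finite by compactness. Because $L$ is the average of the $L_i$, the error $\delta_t=g_t-\nabla L(x_t)$ satisfies

$$\mathbb E_t\,\delta_t=0,\qquad \mathbb E_t\|\delta_t\|^2\le\sigma^2/B,\tag{2}$$

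where $\mathbb E_t$ conditions on the samples drawn before step $t$.

We use three textbook facts. First, $\Gamma$ is $1$-Lipschitz. Second, the obtuse-angle property $\langle z-\Gamma(z),u-\Gamma(z)\rangle\le0$ rearranges to

$$\langle u-z,\ \Gamma(z)-u\rangle\le-\|\Gamma(z)-u\|^2\qquad(u\in C).\tag{3}$$

Third, integrating $\nabla L$ along a segment gives

$$L(x+d)\le L(x)+\langle\nabla L(x),d\rangle+\tfrac D2\|d\|^2\qquad(x,\ x+d\in C).\tag{4}$$

## 3 Correcting the Convergence Claim for FPP

Let $H_\alpha(x)=\|\Gamma(\alpha\nabla L(x))\|/\alpha=\min\{r/\alpha,\|\nabla L(x)\|\}$. Theorem 1 of Nath *et al.* (2020) claims that, for $B=1$ and $\alpha_t=1/(2D)$,

$$\mathbb E\,H_{\alpha_R}(x_R)^2=O(1/N).\tag{5}$$

Their proof works with the standard *gradient mapping*

$$G(x)=2D\Big(x-\Gamma\big(x-\tfrac1{2D}\nabla L(x)\big)\Big).$$

This vanishes exactly at the stationary points of $L$ on $C$, and equals $\nabla L(x)$ when the projection is inactive.

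There are two problems with (5). First, the result cited for it (Ghadimi *et al.*, 2016, Corollary 3) states that, for $\alpha_t=1/(2D)$,

$$\mathbb E\|G(x_R)\|^2\le\frac{8D\Delta}{N}+\frac{6\sigma^2}{B},\tag{6}$$

and the last term does not decay with $N$. Second, the final step of their proof identifies $\|G\|$ with $H_\alpha$, which can fail when the projection is active. Both problems affect the statement as well as the proof.

**Proposition 1.** *Fix $T\ge1$, $\lambda>0$ and $r\ge1$. For a one-unit tanh RNN with affine readout and squared loss, there are a buffer and a starting point for which the following hold with $B=1$ and every $N$.*

*(i) If $\alpha_t=1/(2D)$, then $\mathbb E\,H_{\alpha_R}(x_R)^2=\mathbb E\|G(x_R)\|^2\ge4/(2D-1)$.*

*(ii) For any deterministic stepsizes in $(0,1/(2D)]$, both expectations are at least $\sqrt{2/N}$.*

*For another buffer and starting point, with any $B$ and any such stepsizes:*

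*(iii) Every sampled gradient is exact and $G(x_t)=0$, yet $H_{\alpha_t}(x_t)=2r$ for all $t$.*

The noise floor of constant-stepsize SGD is classical, and $N^{-1/2}$ lower bounds for SGD are known (Drori and Shamir, 2020). The proposition shows that FPP is subject to both, despite its free state variables. Appendix A.3 proves it, and gives a second example in which (5) fails for every initialization, including a random one.

## 4 Convergence Results

We now state the corrected main theorem and the recovery theorem, with the idea behind each. Appendix A contains the complete proofs.

### 4.1 Stationarity of FPP on a Fixed Buffer

**Theorem 1.** *Run (1) with a constant stepsize $\alpha$.*

*(a) If $\alpha=1/(2D)$, then*
$$\mathbb E\|G(x_R)\|^2\le\frac{4D\Delta}{N}+\frac{2\sigma^2}{B}.$$

*(b) If $0<\alpha\le1/(2D)$, then*
$$\mathbb E\|G(x_R)\|^2\le\frac{4\Delta}{\alpha N}+\frac{22D\alpha\sigma^2}{B}.$$

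Part (a) improves both constants in (6), and gives the rate $O(1/N)$ when $B\ge N$ or the gradients are exact. Part (b) shows that single-sample FPP is sound: with $B=1$ and $\alpha=1/(2D\sqrt N)$,

$$\mathbb E\|G(x_R)\|^2\le\frac{8D\Delta+11\sigma^2}{\sqrt N}.$$

By Proposition 1(ii), this dependence on $N$ is optimal.

For (a), the projected step minimizes a sampled quadratic model, so we may bound its model value by that of the exact step. The exact step does not depend on the current sample, so the linear noise term averages to zero. Using the exact step as a reference point follows Reddi *et al.* (2016) and Li and Li (2018), and arguing through the model's minimum follows Karimi *et al.* (2016).

For (b), a small step moves a fraction $\theta=2D\alpha$ of the way toward a target, adds noise and projects. The companion sequence does the same without the noise. The distance between the two contracts by the factor $1-\theta$, up to the new noise, whatever the curvature of $L$. The companion therefore performs gradient descent with small errors. It is related to the virtual iterates of Mania *et al.* (2017) and to the noiseless trajectories of stochastic approximation (Kushner and Yin, 2003).

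The rate in (b) is due to Davis and Drusvyatskiy (2018). They and Fatkhullin and He (2024) cover more general problems, with smaller noise constants for their own measures. Our contribution in (b) is a proof with no inner minimization of $L$, no proximal points and no comparison theorem.

### 4.2 Recovering Solutions of the RNN Objective

As in the original, take $T=1$. Write $\omega=(W,\beta,s_0)$, and let $E(\omega)$ be the total loss of the ordinary RNN run from $s_0$. The constrained FPP problem is to minimize

$$E_{\rm fpp}(x)=\sum_{i=1}^n\ell_\beta(f_W(s_{i-1},o_i);y_i)\quad\text{subject to}\quad h_i(x):=s_i-f_W(s_{i-1},o_i)=0,\quad 1\le i\le n.\tag{7}$$

Thus $nL(x;\lambda)=E_{\rm fpp}(x)+\frac\lambda2\|h(x)\|^2$.

**Theorem 2** (Nath *et al.*, 2020, Theorem 2). *Suppose $\lambda_j\to\infty$ and $\nabla L(x_j;\lambda_j)\to0$. Let $x^*=(\omega^*,s^*_{1:n})$ be a subsequential limit of $(x_j)$. Then $x^*$ is a KKT point of (7), and $\nabla E(\omega^*)=0$. If $x^*$ is a local minimum of (7), then $\omega^*$ is a local minimum of $E$.*

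The original proof follows Carreira-Perpiñán and Wang (2014). It solves for the multipliers by induction, matches two expanded KKT systems, checks linear independence of the constraint gradients, and applies a penalty theorem of Bertsekas (1982). We avoid all four steps by using the residuals $h_i$ as coordinates. Goemaere *et al.* (2026) use this parameterization to speed up predictive coding, and show that it preserves equilibria. Here it turns the constraint set into a coordinate subspace.

## 5 Conclusion

FPP on a fixed buffer is sound, but its single-sample rate is $N^{-1/2}$, requires a smaller stepsize, and must be measured by the gradient mapping. At the original stepsize, the $1/N$ term comes with an unavoidable variance term. Both upper bounds follow from one descent inequality. The link to the RNN objective holds as originally stated and follows from the chain rule. Like the original analysis, ours does not cover a sliding buffer or nondifferentiable activations.

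## A Full Proofs

### A.1 Stationarity on a Fixed Buffer

**Lemma 1.** *For $x,w\in C$, any vector $v$ and $0<\alpha\le1/(2D)$,*

$$L(\Gamma(x-\alpha v))-L(x)\le\langle v,w-x\rangle+\frac{\|w-x\|^2}{2\alpha}+\alpha\|v-\nabla L(x)\|^2 .$$

*Proof.* Put $d=\Gamma(x-\alpha v)-x$. By (4) and Young's inequality,

$$L(x+d)-L(x)\le\langle\nabla L(x),d\rangle+\frac{\|d\|^2}{4\alpha}\le\langle v,d\rangle+\frac{\|d\|^2}{2\alpha}+\alpha\|v-\nabla L(x)\|^2 .$$

By definition of the projection, $\|d+\alpha v\|\le\|w-x+\alpha v\|$. Hence replacing $d$ by $w-x$ cannot decrease the right side. $\square$

**Theorem 1 (restated).** *$\mathbb E\|G(x_R)\|^2$ is at most (a) $4D\Delta/N+2\sigma^2/B$ if $\alpha=1/(2D)$, and (b) $4\Delta/(\alpha N)+22D\alpha\sigma^2/B$ if $0<\alpha\le1/(2D)$.*

*Proof.* Let $z_t=x_t-\nabla L(x_t)/(2D)$ and $p_t=\Gamma(z_t)$. Then $\nabla L(x_t)=2D(x_t-z_t)$ and $G(x_t)=2D(x_t-p_t)$.

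(a) Apply Lemma 1 with $(x,v,w)=(x_t,g_t,p_t)$, then use (2) and (3):

$$\mathbb E_tL(x_{t+1})-L(x_t)\le2D\langle x_t-z_t,p_t-x_t\rangle+D\|p_t-x_t\|^2+\frac{\sigma^2}{2DB}\le-\frac{\|G(x_t)\|^2}{4D}+\frac{\sigma^2}{2DB}.$$

Take expectations and sum over $t\le N$. The left side sums to at least $-\Delta$, which gives (a).

(b) Let $\theta=2D\alpha\in(0,1]$. We rewrite the update, and define the companion sequence from $u_1=x_1$:

$$x_{t+1}=\Gamma\big((1-\theta)x_t+\theta z_t-\alpha\delta_t\big),\qquad u_{t+1}=\Gamma\big((1-\theta)u_t+\theta z_t\big).$$

Since $\Gamma$ is $1$-Lipschitz and $x_t,u_t$ depend only on earlier samples, (2) gives

$$\mathbb E_t\|x_{t+1}-u_{t+1}\|^2\le(1-\theta)^2\|x_t-u_t\|^2+\alpha^2\sigma^2/B.$$

Using $(1-\theta)^2\le1-\theta$, induction yields

$$\mathbb E\|x_t-u_t\|^2\le\frac{\alpha^2\sigma^2}{\theta B}=\frac{\alpha\sigma^2}{2DB}.\tag{8}$$

Next, $u_{t+1}=\Gamma(u_t-\alpha v_t)$ for $v_t=2D(u_t-z_t)=\nabla L(x_t)+2D(u_t-x_t)$. In particular, $\|v_t-\nabla L(u_t)\|\le3D\|x_t-u_t\|$. Apply Lemma 1 with $(x,v,w)=(u_t,v_t,u_t+\theta(p_t-u_t))$, then use (3):

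$$\begin{aligned}
L(u_{t+1})-L(u_t)&\le2D\theta\langle u_t-z_t,p_t-u_t\rangle+D\theta\|p_t-u_t\|^2+9\alpha D^2\|x_t-u_t\|^2\\
&\le-2\alpha D^2\|p_t-u_t\|^2+9\alpha D^2\|x_t-u_t\|^2\\
&\le-\tfrac\alpha4\|G(x_t)\|^2+11\alpha D^2\|x_t-u_t\|^2 .
\end{aligned}$$

The last line uses $\|x_t-p_t\|^2\le2\|p_t-u_t\|^2+2\|x_t-u_t\|^2$. Take expectations, insert (8) and sum over $t\le N$. The left side again sums to at least $-\Delta$, which gives (b). $\square$

### A.2 Solutions of the RNN Objective

**Theorem 2 (restated).** *If $\lambda_j\to\infty$ and $\nabla L(x_j;\lambda_j)\to0$, every subsequential limit $x^*$ is a KKT point of (7) with $\nabla E(\omega^*)=0$. If $x^*$ is a local minimum of (7), then $\omega^*$ is a local minimum of $E$.*

*Proof.* Let $\Psi(\omega,e)=(\omega,s_{1:n})$ be the result of running the perturbed network $s_i=f_W(s_{i-1},o_i)+e_i$. The map $\Psi$ is $C^1$, with $C^1$ inverse $x\mapsto(\omega,h(x))$. For $\Phi=E_{\rm fpp}\circ\Psi$, we have

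$$\Phi(\omega,0)=E(\omega),\qquad nL(\Psi(\omega,e);\lambda)=\Phi(\omega,e)+\tfrac\lambda2\|e\|^2 .$$

Pass to the convergent subsequence and write $x_j=\Psi(\omega_j,e_j)$, so that $(\omega_j,e_j)\to(\omega^*,h(x^*))$. The Jacobians $J_j$ of $\Psi$ at these points are bounded. The chain rule therefore gives

$$\big(\nabla_\omega\Phi(\omega_j,e_j),\ \ \nabla_e\Phi(\omega_j,e_j)+\lambda_je_j\big)=nJ_j^\top\nabla L(x_j;\lambda_j)\to0 .$$

The second component shows that $\lambda_je_j$ is bounded, so $h(x^*)=\lim e_j=0$. The first then gives $\nabla E(\omega^*)=\nabla_\omega\Phi(\omega^*,0)=0$.

Set $\mu=\nabla_e\Phi(\omega^*,0)$. The function $\Phi(\omega,e)-\langle\mu,e\rangle$ has zero gradient at $(\omega^*,0)$. Its composition with $\Psi^{-1}$ is the Lagrangian $E_{\rm fpp}-\langle\mu,h\rangle$, which therefore has zero gradient at $x^*$. Thus $x^*$ is a KKT point.

Finally, $\omega\mapsto\Psi(\omega,0)$ is continuous, takes feasible values, and sends $\omega^*$ to $x^*$. If $x^*$ is a local minimum of (7), then $E(\omega)=E_{\rm fpp}(\Psi(\omega,0))\ge E_{\rm fpp}(x^*)=E(\omega^*)$ for all $\omega$ near $\omega^*$. $\square$

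### A.3 Counterexamples to the Printed Claim

Neither theorem above depends on this subsection.

*Proof of Proposition 1.* Take $f_W(s,o)=\tanh(W_1s+W_2o)$ and $\ell_\beta(s;y)=(cs+b-y)^2$, with $\beta=(c,b)$. Let $n=T+1$, with arbitrary observations.

Consider the line on which every variable except $b$ is zero. There $\hat s_i=s_i=0$ and $c=0$, so the only partial derivative of $L_i$ that can be nonzero is $\partial_bL_i=2(b-y_i)$. The updates therefore preserve this line. Since $\partial_b^2L=2$, we have $D\ge2$ and $a_t:=2\alpha_t\le1/2$.

Choose $y_T=1$, $y_{T+1}=-1$, and start on the line at $b_1=1$. Then $b_{t+1}=(1-a_t)b_t\pm a_t$, with independent fair signs. Since $|b_t|\le1$, no projection acts, and $H_{\alpha_t}(x_t)=\|G(x_t)\|=2|b_t|$. The moments $m_t=\mathbb E\,b_t^2$ satisfy

$$m_1=1,\qquad m_{t+1}=(1-a_t)^2m_t+a_t^2,\tag{9}$$

and both expectations in the proposition equal $4\,\mathbb E\,m_R$.

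(i) For $a_t=1/D$, the map in (9) is increasing and has the fixed point $1/(2D-1)\le m_1$. Hence $m_t\ge1/(2D-1)$ for all $t$.

(ii) If $m_t>1/2$ for all $t\le N$, the claim is immediate. Otherwise $m_{N+1}\le1/2$, because (9) preserves the interval $[0,1/2]$ when $a_t\le1/2$. Let $A=\sum_{t\le N}a_t$. Summing $m_{t+1}\ge m_t-2a_tm_t+a_t^2$ gives

$$2\sum_{t\le N}a_tm_t\ge\frac12+\sum_{t\le N}a_t^2\ge\frac12+\frac{A^2}{N}\ge A\sqrt{2/N}.$$

Since $P_N(t)\ge a_t/(2A)$, it follows that $4\,\mathbb E\,m_R\ge\sqrt{2/N}$.

(iii) Take $y_T=y_{T+1}=2r$ and $b_1=r$. Every sampled gradient equals $-2r$ in the $b$ coordinate, so each step leaves $C$ and is projected back to $x_1$. Thus $G(x_t)=0$, while $H_{\alpha_t}(x_t)=\min\{r/\alpha_t,2r\}=2r$. $\square$

**Proposition 2.** *There is an FPP instance with the following property. For every sufficiently large $r$, with $B=1$ and $\alpha=1/(2D)$, both $\mathbb E\,H_\alpha(x_R)^2$ and $\mathbb E\|G(x_R)\|^2$ are bounded away from zero, uniformly over $x_1\in C$ and $N\ge2$.*

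*Proof.* Take $T=1$, $n=3$, $f_W(s,o)=s+Wo$, observations $o_i=1$ and targets $(0,1,0)$. With the identity readout and squared loss,

$$L_i=(s_{i-1}+W-y_i)^2+\tfrac\lambda2(s_i-s_{i-1}-W)^2 .$$

The quadratic part of $L$ vanishes only if $s_{i-1}+W=s_i=0$ for $i=1,2,3$, which forces $x=0$. So $L$ is strongly convex. Let $x^*$ be its minimizer and take $r>\|x^*\|$. On $C$, both $G$ and $H_\alpha$ vanish only at $x^*$.

If every $\nabla L_i(x^*)$ were zero, the derivatives in $s_i$ and $s_{i-1}$ would give $s_i=s_{i-1}+W=y_i$ for each $i$. Then $y_2-y_1=W=y_3-y_2$, which is false. So some index gives an update that moves the interior point $x^*$. By continuity, this update sends a small open ball $U\subset C$ around $x^*$ outside $U$.

Let $q_t=\Pr(x_t\notin U)$. Then $q_{t+1}\ge(1-q_t)/3$, so $q_t+q_{t+1}\ge1/3$. Hence $\Pr(x_R\notin U)\ge\lfloor N/2\rfloor/(3N)\ge1/9$. Both $\|G\|$ and $H_\alpha$ have a positive minimum on the compact set $C\setminus U$, which completes the proof. $\square$
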